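# GLOBAL CONVERGENCE AND CYCLING IN ITERATIVE DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spillers and Al-Banna proved that iterative design lowers a convex, homogeneous objective from every feasible start when the Hessian of its square is constant. A necessary and sufficient condition is given here for a variable, positive definite Hessian. For separable objectives, redesigned member by member, one inequality on the members decides convergence as well. If it holds, every run in which no member force vanishes converges to an optimal design. If it fails, there are linear constraints for which the algorithm cycles.

**Introduction.** This paper asks for which objectives repeated analysis and redesign can be relied on to produce a structure of least weight. Spillers and Al-Banna [1], extending the truss result of [2], asserted monotonicity for small steps and proved it globally when the squared objective has a constant Hessian. They also conjectured an inequality which would have removed both restrictions.

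The procedure is now usually called iteratively reweighted least squares. Weiszfeld's special case converges unless an iterate lands on a data point [3], and it has extensions to $l_p$ distances [4] and to several facilities [5]. For general linear constraints, convergence has been proved for smoothed versions [6, 7] and for a damped version [8]. In [8] the convergence of the unmodified method is posed as an open problem, even for the $l_1$ norm. These results concern particular norms. For smooth objectives, bounds on the variation of the Hessian give sufficient conditions for damped Newton methods [9].

The members considered here may have any number of force components and any smooth, possibly asymmetric, weight function whose square has a positive definite Hessian. Theorem 1 replaces the constant Hessian of [1] by an exact condition, and the conjecture of [1] turns out to be false. Theorem 2, the main result, treats the separable case. It shows that three properties, each required for all constraint matrices, are equivalent to one explicit inequality: monotonicity, absence of cycles, and convergence to the minimum on all runs in which no member force vanishes. Forces may tend to zero in the limit, and no uniqueness or nondegeneracy is assumed. Theorem 3 modifies the redesign rule so that the minimum weight is approached on such runs whenever each member is symmetric or has at most three force components.

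**Iterative design.** The problem is to

$$\text{minimize } t(F)=\sum_{i=1}^m t_i(F_i)\quad\text{subject to}\quad \tilde NF=P, \tag{1}$$

where $F_i\in\mathbb R^{k_i}$, $N$ has independent columns, $P\neq0$, and the tilde denotes transposition. Any such problem is called a *structure*; no geometric realization of $N$ is required. The member index is dropped when one member is discussed, and $c,C$ denote positive constants.

Each member weight $t$ is convex and positively homogeneous of degree one. Away from the origin it is positive and $C^2$, and the Hessian $H$ of $\varphi=t^2$ is positive definite. Put $g=\nabla t$, so that $\frac12H=g\tilde g+t\nabla^2t$. Then $\nabla^2t(x)$ is semidefinite with kernel $\mathbb Rx$. Euler's identity and the strong convexity of $\varphi$ give

$$g(x)\cdot x=t(x),\qquad 1-g(u)\cdot u'\ge c|u-u'|^2\quad\text{if } t(u)=t(u')=1. \tag{2}$$

In particular $g(x)\cdot y\le t(y)$, with equality only when $y$ is a nonnegative multiple of $x$.

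A *redesign rule* is a continuous field $G(x)$, $x\ne0$, of symmetric positive definite matrices, positively homogeneous of degree zero, with $G(x)x=t(x)g(x)$. **The rule of [1] is $G=\frac12H$.** Write

$$|y|_x^2=y\cdot G(x)y,\qquad Q(x)=G(x)/t(x),\qquad K(x)=Q(x)^{-1}.$$

With $K(F)$ block diagonal, the iteration is

$$\tilde NF^{n+1}=P,\qquad F^{n+1}=K(F^n)\Delta^n,\qquad \Delta^n=N\delta^n. \tag{3}$$

The case $m=1$ is the subject of the theorem of [1]. The member-by-member form is proposed at the end of that paper.

The start $F^0$ is taken to be feasible, as every later iterate is. A run is *regular* if $F_i^n\ne0$ for all $i,n$. For $m=1$ all runs are regular.

Two conditions on a member will appear, each required for all $x\neq0$ and all $y$:

$$t(y)\,\big(g(x)\cdot y\big)\le |y|_x^2, \tag{GM}$$

$$t(y)+g(x)\cdot y\le 2|y|_x. \tag{AM}$$

By the inequality of arithmetic and geometric means, (AM) implies (GM), and does so strictly unless $y$ is a nonnegative multiple of $x$.

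**Monotone convergence.** Two lemmas precede the first theorem. Put $a_i^n=t_i(F_i^n)$, $u_i^n=F_i^n/a_i^n$ and $g_i^n=g_i(F_i^n)$. For a nonempty set $Z$ of members let

$$T_Z^n=\sum_Z a_i^n,\qquad W_Z^n=\sum_Z\Delta_i^n\cdot F_i^n,\qquad E_Z^n=\sum_Z\Delta_i^n\cdot F_i^{n+1}.$$

The subscript is omitted when $Z$ contains every member. In that case Eq. (3) gives the virtual work identity

$$W^n=E^n=\delta^n\cdot P. \tag{4}$$

Since $K(x)g(x)=x$, for every real $\gamma$

$$\sum_Z(\Delta_i^n-\gamma g_i^n)\cdot K_i(F_i^n)(\Delta_i^n-\gamma g_i^n)=E_Z^n-2\gamma W_Z^n+\gamma^2T_Z^n. \tag{5}$$

The use of virtual work and Schwarz's inequality follows [1].

LEMMA 1. (Weight of a substructure.) *If the members satisfy* (AM) *and $F^{n+1}=K(F^n)\Delta^n$, then $T_Z^{n+1}\le2(T_Z^nE_Z^n)^{1/2}-W_Z^n$.*

*Proof.* For $x=F_i^n$ and $y=F_i^{n+1}$ one has $g(x)\cdot y=\Delta_i^n\cdot x$ and $|y|_x^2=a_i^n\,\Delta_i^n\cdot y$. Sum (AM) over $Z$ and apply Schwarz's inequality. ∎

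LEMMA 2. (A sufficient condition.) *Let $G=\frac12H$. If $H(z)\le2H(x)$ for all nonzero $z$ in the convex cone generated by $x$ and $y$, then the pair $x,y$ satisfies* (AM).

*Proof.* The case $y=0$ is trivial. Otherwise normalize so that $t(x)=|y|_x=1$, and put $p=g(x)\cdot y\in[-1,1]$. Taylor's formula at $sx$, $s>0$, gives

$$t(y)^2\le s^2+2s(p-s)+2|y-sx|_x^2=2-2sp+s^2.$$

Letting $s\to\max(p,0)$ yields $t(y)^2\le2-\max(p,0)^2\le(2-p)^2$. ∎

THEOREM 1. *Let $m=1$ and $G=\frac12H$. The weight is nonincreasing for all $N$, $P$ and all feasible starts if and only if* (GM) *holds. If* (GM) *is strict whenever $y$ is not a nonnegative multiple of $x$, then every run converges to the unique optimum.*

*Proof.* If a step takes $x$ to $y$, Eq. (4) reads $g(x)\cdot y=|y|_x^2/t(x)>0$. For such a pair, (GM) is exactly the statement $t(y)\le t(x)$.

Conversely, let (GM) fail at $x,y$. Then $g(x)\cdot y>0$. Rescaling $x$, which does not affect (GM), one may assume $g(x)\cdot y=|y|_x^2/t(x)$. Take the single column $N=Q(x)y$ and $P=N\cdot y$. Both points are feasible, the step takes $x$ to $y$, and the weight increases.

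Under the strict condition the weight falls at every point which is not fixed, because distinct feasible points are not proportional. The iterates are bounded and the step is continuous, so every limit point is fixed. A fixed point satisfies $g=N\delta$ and is optimal. The optimum is unique since $\varphi$ is strictly convex. ∎

Both cases of the theorem of [1] now follow from Lemma 2. One is constant $H$. In the other, successive gradients are close, and then by Eq. (2) so are the directions of the iterates.

The conjecture of [1] is that $g(y)\cdot K(x)g(y)\le t(x)$ for all $x,y\ne0$. If $t$ is $C^3$ and $k\ge2$, this holds only for constant $H$, even if it is required only for nearby pairs. Indeed, let $\psi$ be the Legendre transform of $\frac12\varphi$. Then $\psi(g(y))=\frac12$ and $\nabla^2\psi(g(x))=G(x)^{-1}$, so the inequality says that $\psi(\eta)\ge\frac12\eta\cdot\nabla^2\psi(\xi)\eta$. By homogeneity, the right side is the second-order Taylor polynomial of $\psi$ at $\xi$. The cubic term is odd and must therefore vanish at every $\xi\ne0$. Hence $\nabla^2\psi$ is constant, and so is $H$.

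**Convergence to an optimum.** For $m>1$ monotonicity does not by itself give optimality. Member forces may tend to zero at widely different rates, and optimality depends on the strains $\Delta_i$ of those members. Lemmas 3–5 control these strains, and Lemma 6 constructs cycles.

Call a sequence $F^n$ with nonzero member forces *admissible* if it lies in a linear subspace $L$ on which the functionals

$$\ell_n(v)=\Delta^n\cdot v,\qquad \Delta^n:=Q(F^n)F^{n+1},$$

converge. From $F_i^{n+1}=a_i^nG_i(u_i^n)^{-1}\Delta_i^n$ it follows that

$$c|\Delta_i^n|\le a_i^{n+1}/a_i^n\le C|\Delta_i^n|,\qquad \Delta_i^n\cdot F_i^{n+1}\ge c|\Delta_i^n|\,a_i^{n+1}. \tag{6}$$

It also follows that, for $\rho\ge0$ and along any subsequence,

$$\Delta_i^n-\rho g_i^n\to0\quad\Longrightarrow\quad F_i^{n+1}/a_i^n-\rho u_i^n\to0\ \text{ and }\ a_i^{n+1}/a_i^n\to\rho. \tag{7}$$

Partition the members into sets $S$ and $Z$. Let $L_Z$ be the projection of $L$ on the coordinates in $Z$, and fix a linear right inverse $R:L_Z\to L$ of this projection. Then

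$$\Delta_Z^n\cdot v=\ell_n(Rv)-\Delta_S^n\cdot(Rv)_S\qquad(v\in L_Z). \tag{8}$$

The next lemma is a block form of the known bound on scaled projections [10].

LEMMA 3. (Bounded strains.) *For an admissible sequence, $\Delta^n$ is bounded.*

*Proof.* Fix $n$ and order the members by decreasing $a_i^n$. Given a member $i$, let $S$ consist of its predecessors and $Z$ of the rest. Eq. (8) gives $E_Z^n\le C(1+|\Delta_S^n|)\,|F_Z^{n+1}|$. Since $i$ is heaviest in $Z$, also $|F_Z^{n+1}|^2\le Ca_i^nE_Z^n$. Hence

$$c\,a_i^n|\Delta_i^n|^2\le E_Z^n\le Ca_i^n(1+|\Delta_S^n|)^2.$$

There are finitely many partitions, so induction along the ordering gives a bound independent of $n$. ∎

LEMMA 4. (Nearly monotone sequences.) *Let $\omega_n$ be bounded, $\epsilon_n\ge0$, and $\omega_{n+1}\ge\omega_n+\epsilon_n-o(1)$. Suppose only finitely many numbers are limits of $\omega_n$ along subsequences on which $\epsilon_n\to0$. Then $\omega_n$ converges and $\epsilon_n\to0$.*

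*Proof.* If $\omega_n$ does not converge, choose $\gamma$ strictly between its lower and upper limits and outside the finite set. Infinitely often $\omega_n\ge\gamma>\omega_{n+1}$, and at these times $0\le\omega_n-\gamma+\epsilon_n\le o(1)$. This contradicts the choice of $\gamma$. The convergence of $\omega_n$ then forces $\epsilon_n\to0$. ∎

The following proof uses a nearly monotone work-to-weight ratio for the lighter members. A related monotone quantity occurs in the analysis of Lawson's algorithm [11].

LEMMA 5. (Convergence of strains.) *Let the members satisfy* (AM). *For an admissible sequence, each $\Delta_i^n$ converges, and $\Delta_i^n-\rho_ig_i^n\to0$ for some $\rho_i\ge0$.*

*Proof.* It suffices to prove this for the members of some nonempty set $S$. By Eq. (8) the remaining members then form an admissible sequence, and induction on $m$ applies.

Let $b_1^n\ge\dots\ge b_m^n$ be the weights $a_i^n$ in decreasing order, with ties broken by index. Call member $i$ *$j$-large* along a subsequence if $a_i^n/b_j^n$ is bounded away from zero there. Consider the following statement.

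$(P_j)$ There is a finite set $\Gamma_j$ such that, along every subsequence on which a member $i$ is $j$-large,

1. $\Delta_i^n-\rho g_i^n\to0$;
2. $\Delta_i^n-\Delta_i^{n-1}\to0$;
3. all limit points of $\Delta_i^n$ lie in $\Gamma_j$.

The statement $(P_0)$ is empty, and $\rho\ge0$ will be defined in passing from $j=0$ to $j=1$. A bounded sequence with finitely many limit points and increments tending to zero converges. Thus the proof is complete once $(P_j)$ holds and some member is $j$-large along the whole sequence. In particular $(P_m)$ suffices.

Assume $(P_j)$ with $0\le j<m$. Let $S_n$ be the set of the $j$ heaviest members at time $n$, and let $Z_n$ be its complement. With $Z=Z_n$ put

$$\omega_n=W_Z^n/T_Z^n,\qquad \sigma_n=(E_Z^n/T_Z^n)^{1/2},\qquad \beta_n=E_Z^{n-1}/T_Z^n.$$

These are bounded by Lemma 3. Moreover $\sigma_n,\beta_n>0$, and $|\omega_n|\le\sigma_n$ by Eq. (5). Apply Eq. (8) at times $n$ and $n-1$ to $v=F_Z^n/T_Z^n$. Property 2 gives

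$$\omega_n-\beta_n\to0. \tag{9}$$

*Step 1. Along the times at which $S_{n+1}\ne S_n$, one has $\omega_n\to\rho$, $\sigma_n\to\rho$ and $\liminf\omega_{n+1}\ge\rho$.*

Such times occur only if $j\ge1$. Some member passes from $Z_n$ into $S_{n+1}$, so Eq. (6) and Lemma 3 give $b_j^{n+1}\le Cb_{j+1}^n$.

Suppose $\rho>0$. Some member passes from $S_n$ into $Z_{n+1}$, so property 1 and Eq. (7) give, for large $n$,

$$\tfrac12\rho\, b_j^n\le b_{j+1}^{n+1}\le b_j^{n+1}\le Cb_{j+1}^n\le Cb_j^n.$$

Thus $b_{j+1}$ is comparable with $b_j$ at both times $n$ and $n+1$. Now $\omega$ and $\sigma^2$ are averages, with weights $a_i/T_Z$, of the bounded quantities $\Delta_i\cdot u_i$ and $\Delta_i\cdot G_i(u_i)^{-1}\Delta_i$. Along any subsequence on which its weight in the average stays away from zero, a member is $j$-large, and these quantities tend to $\rho$ and $\rho^2$. The assertion follows.

Suppose $\rho=0$. If $\sigma_n\not\to0$, then along a subsequence some $i\in Z_n$ has $a_i^n\ge cb_{j+1}^n$ and $|\Delta_i^n|\ge c$. By Eq. (6) it is $j$-large at the times $n+1$. Properties 1 and 2 at those times give $\Delta_i^n\to0$, a contradiction. Hence $\sigma_n\to0$ and $\omega_n\to0$. Finally $\liminf\omega_{n+1}\ge0$ by Eq. (9).

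*Step 2. Along the whole sequence,*

$$\omega_{n+1}\ge\omega_n+c(\sigma_n-\omega_n)^2-o(1). \tag{10}$$

When $S_{n+1}\neq S_n$ this follows from Step 1. When $S_{n+1}=S_n$, Lemma 1 gives

$$\beta_{n+1}\ge\frac{\sigma_n^2}{2\sigma_n-\omega_n}=\omega_n+\frac{(\sigma_n-\omega_n)^2}{2\sigma_n-\omega_n}.$$

The denominator is positive and bounded, and Eq. (9) completes the step.

*Step 3. There are only finitely many stationary limits.*

Eq. (5) with $\gamma=\omega_n$ gives

$$\sum_{Z_n}\frac{a_i^n}{T_{Z_n}^n}\,|\Delta_i^n-\omega_ng_i^n|^2\le C(\sigma_n^2-\omega_n^2). \tag{11}$$

Take a subsequence on which $\sigma_n-\omega_n\to0$. Refine it so that $S_n=S$, $Z_n=Z$, $\Delta_S^n\to\xi$, $\omega_n\to\gamma\ge0$ and $F_Z^n/T_Z^n\to v$. Let $Y$ be the nonempty set of members with $v_i\ne0$. By property 3, only finitely many triples $(S,\xi,Y)$ can arise.

By Eq. (11), $\Delta_i^n\to\gamma g_i(v_i)$ for $i\in Y$. By Eq. (8), the functionals $\Delta_Z^n$ converge on $L_Z$ to a functional $\ell'$ determined by $(S,\xi)$. Let $(\gamma',v')$ come from another subsequence with the same triple. Then

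$$\gamma'=\ell'(v')=\gamma\sum_Yg_i(v_i)\cdot v_i'\le\gamma\sum_Yt_i(v_i')=\gamma.$$

By symmetry $\gamma'=\gamma$. If $\gamma>0$, equality forces each $v_i'$, $i\in Y$, to be a positive multiple of $v_i$. So the triple determines $\gamma$ and the vectors $\gamma g_i(v_i)$, $i\in Y$.

Lemma 4 now applies to Eq. (10). Therefore $\omega_n$, $\sigma_n$ and $\beta_n$ have a common limit $\rho'\ge0$. If $j=0$, define $\rho=\rho'$.

*Step 4. Either the proof is complete or $(P_{j+1})$ holds.*

If $\rho'\ne\rho$, then $j\ge1$, and Step 1 shows that $S_n$ is eventually constant. Its members are $j$-large along the whole sequence, and the proof is complete.

Let $\rho'=\rho$, and let $i$ be $(j+1)$-large along a subsequence. The times with $i\in S_n$ are covered by $(P_j)$. At the other times $a_i^n\ge cT_{Z_n}^n$, so Eq. (11) gives property 1 and Step 3 gives property 3.

It remains to prove property 2 at those times. If $\rho=0$, then $\beta_n\to0$, and the second part of Eq. (6) gives $\Delta_i^{n-1}\to0$. Together with property 1 this suffices.

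If $\rho>0$, property 1 for $(j+1)$-large members and Eq. (7) give $b_{j+1}^n\ge\frac12\rho\,b_{j+1}^{n-1}$ for large $n$. Also $a_i^{n-1}\ge a_i^n/C$. Hence $i$ is $(j+1)$-large at the times $n-1$ as well, and $\Delta_i^{n-1}-\rho g_i^{n-1}\to0$. By Eq. (7), $u_i^n-u_i^{n-1}\to0$. Thus $g_i^n-g_i^{n-1}\to0$, and property 2 follows. ∎

Now define $w(x,y)=(y-x)\cdot Q(x)y$ and

$$D(x,y):=w(x,y)+t(x)-t(y)=\frac{(t(x)-|y|_x)^2}{t(x)}+\big(2|y|_x-t(y)-g(x)\cdot y\big). \tag{12}$$

For $y\ne0$, rescaling $x$ removes the first term on the right and leaves the second unchanged. Hence (AM) fails exactly when $D(x,y)<0$ for some nonzero $x,y$.

Convex feasibility and duality have been used to find cycles of other iterations in [12, 13]. Here separation is applied to the derivative of the step as well as to the equations of the cycle.

LEMMA 6. (Cycles.) *If a member violates* (AM), *some structure made of copies of it has a regular periodic run, of period greater than one, none of whose points is optimal. If $G$ is $C^1$, the cycle can be chosen to attract all nearby starts and to persist under small changes of $N$ and $P$.*

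*Proof.* Take nonzero $x,y$ with $D(x,y)<0$. Form a closed chain by jumping from $x$ to $y$, moving radially in small steps to $\epsilon y$, jumping to $\epsilon x$, and moving radially back to $x$. For a radial step $z'=(1+\eta)z$ one has $w(z,z')=(1+\eta)(t(z')-t(z))$. As the mesh tends to zero, the sum of $w$ along the chain therefore tends to $D(x,y)+O(\epsilon)$. Fix a chain with negative sum, and let $p\ge3$ be its length.

Assume first that $G$ is $C^1$. For a tuple $X=(x_0,\dots,x_{p-1})$ of nonzero vectors, indexed modulo $p$, put

$$\Phi_{jl}(X)=(x_l-x_j)\cdot Q(x_j)x_{j+1}\qquad(l\ne j),$$

$$\Psi_{ab}(X)=(x_a-x_0)\cdot Q'(x_0)[x_b-x_0]\,x_1\qquad(a,b\ne0),$$

where $Q'(x)[v]$ is the derivative of $Q$ in the direction $v$. The claim is that a combination

$$\Lambda=\sum\alpha_{jl}\Phi_{jl}+\sum A_{ab}\Psi_{ab}$$

which is nonnegative for all $X$ vanishes identically.

Fix $u$ with $t(u)=1$ and set $x_0=\epsilon u$. As $\epsilon\to0$,

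$$\epsilon^2\Lambda\to\sum A_{ab}\;x_a\cdot Q'(u)[x_b]\,x_1.$$

This cubic form is nonnegative and odd, hence zero. Since $Q'(u)[u]=-Q(u)$, the choice $x_a=s_au$ gives $s_1(s\cdot As)=0$ for all $s$. Thus $A$ is skew. If $k=1$, then $\Psi_{ab}$ is symmetric in $a,b$, and the second sum in $\Lambda$ vanishes.

If $k\ge2$, take $v$ independent of $u$ and $x_a=s_au+r_av$. Differentiating $Q(x)x=g(x)$ gives $Q'(u)[v]u-Q'(u)[u]v=\nabla^2t(u)v$. Since $A$ is skew and the matrices $Q'(u)[\,\cdot\,]$ are symmetric, the cubic form reduces to

$$-r_1\,(r\cdot As)\,\big(v\cdot\nabla^2t(u)v\big).$$

The last factor is positive, so $A=0$. In either case $\Lambda=\sum\alpha_{jl}\Phi_{jl}$.

Next set $x_j=\epsilon u$. The limit of $\epsilon\Lambda$ shows that $\sum_{l\ne j}\alpha_{jl}\,x_l\cdot Q(u)x_{j+1}\ge0$. Each $x_l$ with $l\ne j,j+1$ enters linearly, so its coefficient is zero. Consequently $\alpha_j:=\alpha_{j,j+1}\ge0$ and $\Lambda=\sum\alpha_jw(x_j,x_{j+1})$.

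For $x_j=s_ju$ with $s_j>0$, this equals $\sum\alpha_js_{j+1}(s_{j+1}-s_j)/s_j$. It attains its minimum, zero, when all $s_j=1$, and differentiation there gives $\alpha_{j-1}=\alpha_j$. The chain with negative sum forces the common value to be zero. The claim is proved.

By separation, the convex cone generated by the vectors $(\Phi(X),\Psi(X))$ is a linear subspace. These vectors are positively homogeneous of degree one in $X$. Hence any finite list of tuples can be extended to a list $X^1,\dots,X^m$ with

$$\sum_i\Phi(X^i)=0,\qquad \sum_i\Psi(X^i)=0. \tag{13}$$

Begin with the $p$ tuples having one entry $2u$ and all other entries $u$. Assign one member to each tuple, and let $F_i^j$ be entry $j$ of $X^i$. The initial tuples make $F^0,\dots,F^{p-1}$ linearly independent. Their affine hull can therefore be written as $\tilde NF=P$ with $P\ne0$. Let $V=\ker\tilde N$.

The first part of Eq. (13) says that $Q(F^j)F^{j+1}$ is orthogonal to $V$. So the step map $M$ of Eq. (3) takes $F^j$ to $F^{j+1}$. An optimum with nonzero member forces is fixed by $M$, so no $F^j$ is optimal.

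For $v,h\in V$, differentiate $v\cdot Q(F)M(F)=0$ at $F^0$ in the direction $h$. The second part of Eq. (13) gives $v\cdot Q(F^0)M'(F^0)h=0$. Since $M'$ takes its values in $V$, it follows that $M'(F^0)$ vanishes on $V$. The derivative of $M^p$ at $F^0$ is thus nilpotent. This proves attraction, and the implicit function theorem gives persistence.

If $G$ is only continuous, omit $\Psi$ throughout to obtain the cycle. ∎

THEOREM 2. *Fix a collection of member types $(t,G)$, and consider all structures formed from them, repetitions being allowed. The following are equivalent.*

(a) *Every type satisfies* (AM).

(b) *In no structure does a step of Eq. (3) increase the weight.*

(c) *In every regular run of every structure, the weight tends to its minimum $t^*$.*

(d) *No structure has a nonconstant, regular periodic run.*

*When these hold, $\delta^n$ converges in every regular run. If in addition $G\ge\frac12H$ for every type, as for the rule of* [1], *then in every regular run $F^n$ converges to an optimal design and $t(F^n)-t^*=o(1/n)$.*

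*Proof.* By Lemma 6, each of (c) and (d) implies (a).

To see that (b) implies (a), take nonzero $x,y$ with $D(x,y)<0$, and write $w=w(x,y)$. Let one member move from $x$ to $y$. If $w\ne0$, add a second which moves from $su$ to $(1+\eta)su$, where $t(u)=1$, $s>0$ and $s\eta(1+\eta)=-w$. Call the initial and final force vectors $F$ and $F'$, and take $N=Q(F)F'$ and $P=N\cdot F'>0$. Then $N\cdot F=P$, and the step takes $F$ to $F'$. The weight changes by $t(y)-t(x)-w/(1+\eta)$, which is positive for small $|\eta|$.

Now assume (a). Lemma 1 and Eq. (4) give

$$T^{n+1}\le T^n-\big(\sqrt{T^n}-\sqrt{E^n}\big)^2, \tag{14}$$

which proves (b). In a regular run, $T^n$ and $E^n=\delta^n\cdot P$ therefore have a common limit $T^\infty$. Hence the run is admissible, with $L=\{v:\tilde Nv\in\mathbb RP\}$.

By Lemma 5, $\Delta^n$ has a limit $\bar\Delta=N\bar\delta$, and $\delta^n\to\bar\delta$. The weights are bounded, so Eq. (7) gives $\rho_i\le1$. Thus, for every $y$,

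$$\bar\Delta_i\cdot y=\lim\rho_i\,g_i^n\cdot y\le t_i(y). \tag{15}$$

For any feasible $F$ it follows that $T^\infty=\bar\delta\cdot P=\bar\Delta\cdot F\le t(F)$. This proves (c). It also proves (d), since an optimum with nonzero member forces is fixed.

Finally let $G\ge\frac12H$. Put

$$e_i^n=\Delta_i^n-g_i^n,\qquad q_i^n=e_i^n\cdot K_i(F_i^n)e_i^n,\qquad B_i^n=a_i^{n+1}-g_i^n\cdot F_i^{n+1}.$$

By Eqs. (4) and (5),

$$q^n:=\sum q_i^n=T^n-E^n,\qquad T^n-T^{n+1}=\sum(q_i^n-B_i^n).$$

If $\rho_i<1$, then $B_i^n/a_i^n\to0$ by Eq. (7), while $q_i^n/a_i^n\to(1-\rho_i)^2$. If $\rho_i=1$, the increment $d=F_i^{n+1}-F_i^n$ is $o(a_i^n)$ and $q_i^n=d\cdot Q_i(F_i^n)d$. Taylor's formula and $\nabla^2t_i\le Q_i$ then give $B_i^n\le(\frac12+o(1))q_i^n$. So eventually $T^n-T^{n+1}\ge\frac13q^n$, and $\sum q^n<\infty$.

Let $F^*$ be a limit point of the run. It is optimal. Let $S$ be the set of members with $F_i^*\ne0$, and write $F_i^*=a_i^*u_i^*$ with $t_i(u_i^*)=1$. For $i\in S$, Eq. (7) forces $\rho_i=1$. Hence $e_i^n\to0$ and $g_i^n$ converges, necessarily to $g_i(u_i^*)$. By Eq. (2), $u_i^n\to u_i^*$. Also by Eq. (2),

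$$a_i^{n+1}/a_i^n\ge g_i^n\cdot F_i^{n+1}/a_i^n=1+u_i^n\cdot e_i^n,$$

$$\Delta_i^n\cdot u_i^*-1\le u_i^n\cdot e_i^n+|e_i^n|\,|u_i^n-u_i^*|-c|u_i^n-u_i^*|^2\le u_i^n\cdot e_i^n+C|e_i^n|^2.$$

For large $n$ these combine to give

$$\log(a_i^{n+1}/a_i^n)\ge\Delta_i^n\cdot u_i^*-1-Cq_i^n/a_i^n. \tag{16}$$

A logarithmic potential, of the kind used for the damped method in [8], completes the argument. Let

$$J^n=\sum_Sa_i^*\log(a_i^*/a_i^n)+T^n-t^*.$$

This is a sum of the nonnegative terms $a_i^*\log(a_i^*/a_i^n)-a_i^*+a_i^n$ for $i\in S$ and $a_i^n$ for $i\notin S$. Choose $\eta>0$ so that $J^n\le\eta$ implies $a_i^n\ge\frac12a_i^*$ on $S$. Multiply Eq. (16) by $a_i^*$, sum, and use $\Delta^n\cdot F^*=E^n=T^n-q^n$. For large $n$ with $J^n\le\eta$, the result is

$$J^{n+1}\le J^n-(T^n-t^*)+Cq^n.$$

Since $\liminf J^n=0$ and $\sum q^n<\infty$, the bound $J^n\le\eta$ eventually persists and $J^n\to0$. Hence $F^n\to F^*$. Summation also gives $\sum(T^n-t^*)<\infty$. The terms are nonincreasing, so they are $o(1/n)$. ∎

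**Some practical considerations.** Condition (AM) is checked once for each member type and does not involve $N$ or $P$. For the rule of [1], Lemma 2 shows that it holds whenever $H(z)\le2H(x)$ for all $x,z\neq0$.

It can also be evaluated exactly for an off-center ellipsoidal yield surface. In suitable coordinates the weight is then $t(x)=|x|+h\cdot x$ with $|h|<1$. Let $k\ge2$ and $G=\frac12H$. For distinct Euclidean unit vectors $x,y$, put $s=x\cdot y$ and $p=s+h\cdot y$. Then

$$g(x)\cdot y=p,\qquad t(y)=p+1-s,\qquad |y|_x^2=p^2+(1+h\cdot x)(1-s^2).$$

With $z=y-(1+s)x$, condition (GM) reduces to $h\cdot z\le1$, and (AM) reduces to $h\cdot z\le(3+s)/4$. Here $|z|^2=2-s^2$, and the pair can be rotated so that $z$ points along $h$. The worst cases are $s=0$ and $s=-\frac23$ respectively, so

$$\text{(GM)}\iff|h|\le1/\sqrt2,\qquad\text{(AM)}\iff|h|\le\sqrt{14}/8.$$

Strictly between these values, the iteration always converges for a single member but has an attracting cycle for a suitable assembly of such members.

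When (AM) fails, the rule can often be repaired. There is one obstruction. At $y=-x$, (AM) reads $t(-x)\le3t(x)$ for every rule $G$, so by Theorem 2 greater asymmetry makes every iteration of the form (3) cycle on some structure. The asymmetry can be reduced by treating a linear part of the weight as an initial strain, as is done for scalar forces in [14].

THEOREM 3. *Suppose each member weight is even or has at most three force components. Then there are vectors $\zeta_i$, and rules $G_i$ for the weights $\hat t_i(x)=t_i(x)-\zeta_i\cdot x$, each depending only on $t_i$, with the following property. If $K$ is formed from $\hat t_i$ and $G_i$, the iteration*

$$\tilde NF^{n+1}=P,\qquad F^{n+1}=K(F^n)(N\delta^n-\zeta)$$

*never increases $t$, and $t(F^n)\to t^*$ in every regular run.*

*Proof.* A member weight $t$ is the support function of a convex body $\mathcal B\subset\mathbb R^k$. By the classical bound on Minkowski's measure of symmetry [15], $\mathcal B$ has an interior point $\zeta$ with $\zeta-\mathcal B\subset r(\mathcal B-\zeta)$ for some $r\le k$, and $r<k$ is possible unless $\mathcal B$ is a simplex. For $k=3$ the smoothness of $t$ excludes a simplex. Use this point if $k\le3$, and use $\zeta=0$ otherwise. Then $\hat t$ satisfies the standing assumptions, and $\hat t(-x)<3\hat t(x)$ for $x\ne0$.

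With $\hat g=\nabla\hat t$, consider the rules defined by

$$|y|_x^2=(\hat g(x)\cdot y)^2+\kappa\,\hat t(x)\,y\cdot\nabla^2\hat t(x)y,\qquad\kappa\ge1.$$

The value $\kappa=1$ gives the rule of [1] for $\hat t$. By Lemma 2, (AM) holds for all $\kappa\ge1$ on an open neighborhood of the diagonal in the set of pairs of unit vectors. At each other pair it holds strictly for large $\kappa$: either $y=-x$, or $|y|_x\to\infty$ with $\kappa$. By compactness one $\kappa$ serves for all pairs. After increasing it, (AM) is strict off the diagonal. By Eq. (12), $D(x,y)$ then vanishes only for $y=x$.

Put $\Delta^n=N\delta^n-\zeta$ and $d^n=F^{n+1}-F^n$. Since $\zeta\cdot d^n=-\Delta^n\cdot d^n$,

$$t(F^n)-t(F^{n+1})=\sum_iD_i(F_i^n,F_i^{n+1})\ge0.$$

Thus the run is bounded and each term tends to zero. Eq. (12) shows that $D\to\infty$ when $x\to0$ and $y$ tends to a nonzero limit. Every limit point of $(F_i^n,F_i^{n+1})$ therefore has equal entries, so $d^n\to0$. It follows that

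$$\delta^n\cdot P=t(F^n)+\hat g(F^n)\cdot d^n\to\lim t(F^n).$$

The run is consequently admissible for the weights $\hat t_i$, and Eq. (15) holds for them. For feasible $F$ this gives $\lim t(F^n)=(\bar\Delta+\zeta)\cdot F\le t(F)$. ∎

Each modified step still requires only one linear analysis, with the same block structure as before.

If a force vanishes exactly, the usual convention sets $K_i=0$ and deletes the member. After finitely many deletions the run is regular, and the results apply to the surviving structure once redundant equations are dropped. A needed member can be lost in this way even for the $l_1$ norm [8, Appendix A], so regularity cannot be omitted from the theorems. No claim is made here about the measure of the set of starts for which this happens.

## References

[1] W. R. Spillers and S. Al-Banna, *Convergence in iterative design*, Quart. Appl. Math. **33**, 160–164 (1975)

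[2] W. R. Spillers and J. Farrell, *An absolute-value linear programming problem*, J. Math. Anal. Appl. **28**, 153–158 (1969)

[3] H. W. Kuhn, *A note on Fermat's problem*, Math. Programming **4**, 98–107 (1973)

[4] J. Brimberg and R. F. Love, *Global convergence of a generalized iterative procedure for the minisum location problem with $l_p$ distances*, Oper. Res. **41**, 1153–1163 (1993)

[5] F. Radó, *The Euclidean multifacility location problem*, Oper. Res. **36**, 485–492 (1988)

[6] I. Daubechies, R. DeVore, M. Fornasier and C. S. Güntürk, *Iteratively reweighted least squares minimization for sparse recovery*, Comm. Pure Appl. Math. **63**, 1–38 (2010)

[7] C. Kümmerle, C. Mayrink Verdun and D. Stöger, *Iteratively reweighted least squares for basis pursuit with global linear convergence rate*, Adv. Neural Inf. Process. Syst. **34** (2021)

[8] D. Straszak and N. K. Vishnoi, *IRLS and slime mold: equivalence and convergence*, arXiv:1601.02712 (2016)

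[9] S. P. Karimireddy, S. U. Stich and M. Jaggi, *Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients*, arXiv:1806.00413 (2018)

[10] G. W. Stewart, *On scaled projections and pseudoinverses*, Linear Algebra Appl. **112**, 189–193 (1989)

[11] J. R. Rice and K. H. Usow, *The Lawson algorithm and extensions*, Math. Comp. **22**, 118–127 (1968)

[12] B. Goujaud, A. Dieuleveut and A. Taylor, *Counter-examples in first-order optimization: a constructive approach*, arXiv:2303.10503 (2023)

[13] P. Seiler and J. Carrasco, *Construction of periodic counterexamples to the discrete-time Kalman conjecture*, arXiv:2009.02468 (2020)

[14] D. R. Hunter and K. Lange, *Quantile regression via an MM algorithm*, J. Comput. Graph. Statist. **9**, 60–77 (2000)

[15] B. Grünbaum, *Measures of symmetry for convex sets*, Proc. Sympos. Pure Math. **7**, Amer. Math. Soc., 233–270 (1963)
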